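# On the Critical Number of Tuning Parameters for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the speed at which adaptation dies out is enough, by itself, for ergodicity of adaptive MCMC. Consider ergodic kernels with a common target, indexed by a compact subset of $\mathbb R^D$, whose root densities are Lipschitz in the parameter with a square integrable envelope. Let the chain start from a density with respect to the target, and let the tuning parameter converge at rate $O(n^{-a})$ to a possibly random limit. These hypotheses guarantee ergodicity if and only if $D\le 2$ and $a>1/2$. In that case Containment and the strong law of large numbers also hold, with no drift or tail condition. If the stationary hitting times of each kernel have $r-1$ finite moments, the critical dimension is exactly $2r$. With three parameters no speed suffices in general. For any prescribed rate of convergence we construct a transient adaptive mixture of four ergodic kernels, and a transient adaptive random-walk Metropolis algorithm with non-Gaussian proposals.

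## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its past output to choose, at time $n$, a kernel $P_{\Gamma_n}$ from a family which preserves the target $\pi$. Roberts and Rosenthal [19] proved convergence under two conditions, Diminishing Adaptation and Containment. The first is under the designer's control, but the second is not. Containment, or a substitute for it, is usually deduced from drift or mixing bounds controlled across the family [1, 2, 3, 7, 12]. It can also be obtained by restricting adaptation to a fixed set [4, 6], or by assuming that the adaptive chain is tight [5].

Bai, Roberts and Rosenthal [3] showed that Diminishing Adaptation is insufficient on its own. They also gave a condition on the adaptation alone which is sufficient for finite or suitably compact families, the Summable Adaptive Condition $\sum_n \mathbf P(\Gamma_n\ne\Gamma_{n-1})<\infty$. This condition forces the adaptation to stop. Mere convergence of $\Gamma_n$ is not enough, by an example of Łatuszyński, Roberts and Rosenthal [13]. So, is an adaptation which never stops, but fades fast enough, always valid?

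One would like to couple the algorithm with the chain driven by the limiting kernel. However, that kernel depends on the whole future path. We show that this obstacle is real, and that the answer depends on the *number* $D$ of tuning parameters. For regular compact families of ergodic kernels and a nonsingular start, any rate $n^{-a}$ with $a>1/2$ suffices when $D\le2$. When $D\ge3$, no rate at all suffices in general. Theorem 2.2 gives the full classification.

The threshold has a simple explanation. A run of length $n$ resolves the parameter to accuracy about $n^{-1/2}$, so it can distinguish about $n^{D/2}$ kernels. Under each of them, Kac's formula shows that an excursion from a given set lasts $n$ steps with probability $o(1/n)$. For $D\le 2$ the product tends to zero. For $D\ge3$ there can be exceptional parameter values, depending on the realisation, for which the excursion never ends. An algorithm can write down the digits of such a value arbitrarily long before they take effect. This count resembles the one used for exceptional times in dynamical percolation [10], and the $\frac D2\log n$ cost of $D$ parameters in universal coding [18].

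Section 2 fixes the assumptions and states the main theorem. Section 3 gives the counter examples, and Section 4 proves the positive part. Sections 5 and 6 treat Metropolis and Metropolis-within-Gibbs algorithms.

## 2 Preliminaries

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. Let $\mathcal Y\subset\mathbb R^D$ be compact, and let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels with $\pi P_\gamma=\pi$. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$, with
$$\mathbf P(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(X_n,\cdot).\tag{1}$$
Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$. A kernel $P$ is ergodic if $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$. We write $\mathbf P_{x,\gamma}$ and $\mathbf P_{\pi,\gamma}$ for the laws of the non-adaptive chain with kernel $P_\gamma$, and set $\tau_A=\inf\{n\ge1:X_n\in A\}$.

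**Definition 2.1.** Let $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\epsilon\}$. *Containment* holds if $\{M_\epsilon(X_n,\Gamma_n)\}_n$ is bounded in probability for each $\epsilon>0$. *Diminishing Adaptation* holds if $\Delta_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

**Theorem 2.1** ([19])**.** *Containment and Diminishing Adaptation together imply ergodicity.*

This holds for any initial law and filtration. Indeed, freezing the parameter for $K$ steps gives
$$\|\mathcal L(X_{n+K})-\pi\|\le\epsilon+\mathbf P(M_\epsilon(X_n,\Gamma_n)>K)+K\sum_{i=n}^{n+K-1}\mathbf E\Delta_i .$$

**Assumption 2.1** (Regularity)**.** *There are a Markov kernel $\kappa$, jointly measurable functions $p_\gamma(x,y)$ and $F(x,y)$, and $L\in(0,\infty)$ such that $P_\gamma(x,dy)=p_\gamma(x,y)\kappa(x,dy)$ and*
$$\Big|\sqrt{p_\gamma(x,y)}-\sqrt{p_{\gamma'}(x,y)}\Big|\le F(x,y)\,|\gamma-\gamma'|,\qquad \sup_x\int F(x,y)^2\kappa(x,dy)\le L .$$

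**Assumption 2.2** (Degree $r$)**.** *Each $P_\gamma$ is ergodic, and $\mathbf E_{\pi,\gamma}[\tau_A^{\,r-1}]<\infty$ whenever $\pi(A)>0$.*

Here $r\ge1$, and nothing is required to be uniform in $\gamma$. Degree $1$ is just ergodicity. A geometrically ergodic kernel has every degree [14, Chapter 15].

**Assumption 2.3** (Rate $a$)**.** *Almost surely, $\Gamma_n$ has a limit $\Gamma_\infty$ and $\sup_n n^a|\Gamma_n-\Gamma_\infty|<\infty$.*

This holds if $\sum_n n^a|\Gamma_{n+1}-\Gamma_n|<\infty$ almost surely. In particular, the Summable Adaptive Condition implies it for every $a$.

**Assumption 2.4** (Nonsingularity)**.** *The mass of the part of $\mathcal L(X_n)$ which is singular with respect to $\pi$ tends to zero.*

*Remark* 2.1. Assumption 2.4 is necessary for ergodicity, and it holds whenever $\mathcal L(X_0)\ll\pi$. To see the latter, let $\pi(Z)=0$. For $\pi$-almost every $x$ we have $P_\gamma(x,Z)=0$ on a countable dense set of $\gamma$, and hence for all $\gamma$ by Assumption 2.1. So absolute continuity passes from each time to the next.

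**Theorem 2.2.** *Fix an integer $D\ge1$ and real numbers $r\ge1$, $a>0$.*

*(i) If $D\le2r$ and $a>1/2$, then every adaptive algorithm satisfying Assumptions 2.1–2.4 satisfies Containment and is ergodic. Moreover $n^{-1}\sum_{i<n}f(X_i)\to\pi(f)$ almost surely, for each $f:\mathcal X\to\mathbb R$ with $\pi(|f|)<\infty$.*

*(ii) Otherwise, there is an algorithm on a countable space which satisfies Assumptions 2.1–2.4 and, with positive probability, visits every finite set only finitely often. In particular it is not ergodic.*

*(iii) If $D>2r$, let $\epsilon>0$ and a sequence $\delta_n>0$ be given. The algorithm in (ii) can then be chosen so that the probability is at least $1-\epsilon$ and $|\Gamma_n-\Gamma_\infty|\le\delta_n$ for all $n\ge1$. It adapts only the weights of $D+1$ fixed ergodic kernels, and the weights stay bounded away from zero.*

The next lemma verifies Assumption 2.1 in all our examples.

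**Lemma 2.3.** *Suppose $P_\gamma(x,\cdot)=\int q_\gamma(z)T(x,z;\cdot)\lambda(dz)$, where $\lambda$ is a $\sigma$-finite measure on a standard Borel space and the Markov kernel $T$ does not depend on $\gamma$. Suppose that, for some $F_0\in L^2(\lambda)$,*
$$\big|\sqrt{q_\gamma(z)}-\sqrt{q_{\gamma'}(z)}\big|\le F_0(z)|\gamma-\gamma'|.\tag{2}$$
*Then Assumption 2.1 holds.*

Proof: Passing to an equivalent measure, we may take $\lambda$ to be a probability. Disintegrate $\lambda(dz)T(x,z;dy)=\kappa(x,dy)\lambda_{x,y}(dz)$. Then $\sqrt{p_\gamma(x,y)}=\|\sqrt{q_\gamma}\|_{L^2(\lambda_{x,y})}$. The triangle inequality gives the claim with $F(x,y)=\|F_0\|_{L^2(\lambda_{x,y})}$. On the $\kappa(x,\cdot)$-null set where any of these norms is infinite, replace them all by zero. □

In particular, a finite mixture of fixed kernels is regular if the square roots of its weights are Lipschitz in $\gamma$.

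## 3 Counter Examples

### 3.1 Too many parameters

The state of our first chain contains a queue of random registers. One register at a time counts how often each kernel is used, and is then tested. A uniformly distributed register remains uniform whatever is added to it, so no kernel helps to pass the test. An algorithm which reads the registers in advance can nevertheless pass every test with high probability.

**Example 3.1.** Let $D>2r$, and let $\epsilon\in(0,1)$ and $(\delta_n)$ be given. Choose a multiple $b$ of $8$ with $b^{D-2r}>24^D$; thus $b>24$. Put
$$n_k=b^{2k},\qquad w_k=(2b)^k,\qquad W_k=bw_k/8,\qquad \alpha_k=\Big(\frac{2w_k+1}{W_k}\Big)^D\le\Big(\frac{24}{b}\Big)^D .$$
Summing a geometric series gives
$$\sum_{j>k}\frac{W_j}{n_j}\le\frac12\Big(\frac2b\Big)^k=\frac{w_k}{2n_k}.\tag{3}$$
Choose $k_0\ge1$ with $(2/b)^{k_0-1}\le1/(2D)$ and $2D\sum_{k\ge k_0}e^{-4^k/2}\le\epsilon$. Let $T_{k_0-1}=1$ and $T_k=T_{k-1}+n_k$. For $n\ge1$ define $k(n)$ by $T_{k(n)-1}\le n<T_{k(n)}$. Choose nondecreasing integers $J(n)\ge k(n)$ with $\sqrt D\,(2/b)^{J(n)}\le\delta_n$.

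*State space.* It is a disjoint union of finite layers. Layer $0$ is a single point $o$. A point of layer $n\ge1$ is a list of registers $z_k\in(\mathbb Z/W_k\mathbb Z)^D$, $k(n)\le k\le J(n)$.

*Kernels.* Let $e_0=0$, and let $e_1,\dots,e_D$ be the unit vectors. For $0\le i\le D$, the kernel $K_i$ moves from $o$ to a uniform point of layer $1$. From layer $n\ge1$, with $k=k(n)$, it does the following.

1. Add $e_i$ to $z_k$.
2. If $n+1=T_k$, test whether $z_k\in[-w_k,w_k]^D$ modulo $W_k$. If not, move to $o$ and end the step. If so, delete $z_k$.
3. Append independent uniform registers up to index $J(n+1)$, and move to layer $n+1$.

For $\gamma\in\mathcal Y=[\frac1{4D},\frac1{2D}]^D$ put $P_\gamma=(1-\sum_i\gamma_i)K_0+\sum_i\gamma_iK_i$.

*Adaptation.* Start at $X_0=o$ with $\Gamma_0=\gamma^{(k_0-1)}=(\frac1{4D},\dots,\frac1{4D})$. During the first excursion from $o$, let $\xi_k\in\{0,\dots,W_k-1\}^D$ be the content of register $k$ when it is created. Let $\gamma^{(k)}$ be the unique point with
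$$\gamma^{(k)}\in\gamma^{(k-1)}+[0,W_k/n_k)^D,\qquad \xi_k+n_k\gamma^{(k)}\in W_k\mathbb Z^D .$$
Set $\Gamma_n=\gamma^{(J(n))}$ for $1\le n<\tau_o$, and $\Gamma_n=\Gamma_{n-1}$ for $n\ge\tau_o$.

**Proposition 3.2.** *The kernels $K_i$ are ergodic for a common strictly positive distribution $\pi$. Example 3.1 satisfies Assumptions 2.1, 2.2 and 2.4, and $|\Gamma_n-\Gamma_\infty|\le\delta_n$ for all $n\ge1$. With probability at least $1-\epsilon$, $X_n$ lies in layer $n$ for every $n$.*

Proof: Let $S_n=\prod_{k\ge k_0:\,T_k\le n}\alpha_k$, and let $U_n$ be the uniform law on layer $n$. Translation preserves the uniform law of a register, so for every $i$,
$$S_nU_nK_i=S_{n+1}U_{n+1}+(S_n-S_{n+1})U_0 .\tag{4}$$
Since $T_k\le 2b^{2k}$, the choice of $b$ gives
$$\sum_n(n+1)^{r-1}S_n\le1+\sum_{k\ge k_0}T_k^r(24/b)^{D(k-k_0)}<\infty .\tag{5}$$
Summing (4) over $n$ shows that $\pi\propto\sum_nS_nU_n$ is stationary for each $K_i$.

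By (4), any mixture of the $K_i$ reaches every state from $o$, and its return time to $o$ exceeds $n$ with probability $S_n$. So it is irreducible. It is aperiodic because the possible return times $1+b^{2k_0}$ and $1+b^{2k_0}+b^{2k_0+2}$ are coprime. Hence it is ergodic.

By (5), excursions from $o$ have a finite $r$th moment. Also $\mathbf P_{\pi,\gamma}(\tau_o=n+1)=\pi(o)S_n$ by stationarity, so $\mathbf E_{\pi,\gamma}\tau_o^{r-1}<\infty$. Any other state is reached within a further geometric number of excursions. This gives Assumption 2.2. Assumption 2.1 follows from Lemma 2.3, and Assumption 2.4 holds since $\pi>0$.

By (3), $\Gamma_n\in\mathcal Y$ and $|\Gamma_n-\Gamma_\infty|\le\sqrt D(2/b)^{J(n)}\le\delta_n$. Let $I_n$ be the index of the kernel selected at time $n$, and put
$$R_k=\sum_{T_{k-1}\le n<T_k}(e_{I_n}-\Gamma_n).$$
Each coordinate of $R_k$ is a sum of $n_k$ martingale differences of conditional range at most one. By the Azuma–Hoeffding inequality, its absolute value exceeds $w_k/2$ with probability at most $2e^{-w_k^2/(2n_k)}=2e^{-4^k/2}$. So, with probability at least $1-\epsilon$, all $R_k$ lie in $[-w_k/2,w_k/2]^D$.

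On this event, suppose that the tests before the $k$th have been passed. The value tested at time $T_k$ is
$$\big(\xi_k+n_k\gamma^{(k)}\big)+\sum_{T_{k-1}\le n<T_k}\big(\Gamma_n-\gamma^{(k)}\big)+R_k .$$
The first term is zero modulo $W_k$, and the second lies in $[0,w_k/2]^D$ by (3). So the $k$th test is passed too. □

*Remark* 3.1. Here $\Delta_n\le\sqrt L(\delta_n+\delta_{n+1})$. Thus $\sum_n\Delta_n<\infty$ cannot replace the Summable Adaptive Condition in [3, Corollary 4.4], however fast the series converges. Note also that, by (4), every deterministic sequence of parameters gives the same marginal laws from $o$.

### 3.2 Too slow a rate

The next example is a variant of the ladder in [13].

**Example 3.3.** Let $\mathcal X=\{0,1,2,\dots\}$, $\rho=2^{-r}$, $\pi(x)\propto\rho^x$ and $h(x)=2^{-x-1}$. The kernel $K$ stays at $x$ with probability $1-h(x)$, and otherwise *refreshes* by drawing from $\tilde\pi\propto h\pi$. The Metropolis kernel $K_+$ proposes the other point of the pair $\{2j,2j+1\}$. The kernel $K_-$ does the same for the pairs $\{2j+1,2j+2\}$, and fixes $0$. For $|\gamma|\le1/2$ put
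$$P_\gamma=(1-\gamma^2)K+(\gamma^+)^2K_++(\gamma^-)^2K_- .$$
Start at $0$, and use $\Gamma_n=(-1)^{X_n}g_n$ with $g_n=\min\{1/2,\sqrt{2/(\rho(n+1))}\}$.

**Proposition 3.4.** *Example 3.3 satisfies Assumptions 2.1–2.4 with $a=1/2$, and $\mathbf P(X_n\to\infty)>0$.*

Proof: Each $P_\gamma$ is $\pi$-reversible, irreducible and aperiodic, and Lemma 2.3 applies. Started at $x$, the $P_\gamma$-chain stays within distance one of $x$ until it refreshes. The waiting time is therefore dominated by a geometric variable of mean $2^{x+3}$. The $(r-1)$th moment of this variable is integrable in $x$ under both $\pi$ and $\tilde\pi$. A geometric number of refreshes reaches any given state, so Assumption 2.2 holds. Assumptions 2.3 and 2.4 are clear.

Until its first refresh, the adaptive chain equals $Z_n=\sum_{i<n}B_i$, where the $B_i$ are independent Bernoulli variables with means $\rho g_i^2$. Almost surely $Z_n/\log n\to2$, and so $\sum_nh(Z_n)<\infty$ because $2\log2>1$. Given $(B_i)$, the probability of never refreshing is at least $\prod_n(1-h(Z_n))>0$. □

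Proposition 3.2, applied with $\min(\delta_n,n^{-a})$, and Proposition 3.4 prove parts (ii) and (iii) of Theorem 2.2.

## 4 Fast Adaptation with Few Parameters

We now prove Theorem 2.2(i), whose hypotheses are in force throughout this section. The letter $c$ denotes a positive finite constant which may change from line to line.

### 4.1 Comparison and localisation

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. Recall that $H$ is a metric, $H^2$ is convex, $\|\mu-\nu\|\le H$, and $\sqrt{\mu(A)}\le\sqrt{\nu(A)}+H$. Assumption 2.1 gives
$$H^2(P_\gamma(x,\cdot),P_{\gamma'}(x,\cdot))\le L|\gamma-\gamma'|^2 .$$

**Lemma 4.1.** *Let $Q$ be the law of a Markov chain with kernel $K$. Let $P$ be the law of a process $(Z_j)$ with the same initial distribution, such that the conditional law of $Z_{j+1}$ given the past is always within $H^2\le\eta$ of $K(Z_j,\cdot)$, where $\eta>0$. Then the two laws of $(Z_0,\dots,Z_n)$ are within $H^2\le n\eta$. For a stopping time $\tau$ of the path, the two laws of the stopped path are within $H^2\le12\eta\,\mathbf E_Q\tau$.*

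By convexity, the hypothesis may be checked with respect to a larger filtration.

Proof: Let $H_j$ be the distance between the laws of the path stopped at $\tau\wedge j$. Since $H^2=2-2\int\sqrt{dP\,dQ}$, conditioning on the first $j$ steps and using the Cauchy–Schwarz inequality gives
$$H_{j+1}^2-H_j^2\le\eta\sqrt{P(\tau>j)\,Q(\tau>j)} .$$
This proves the first claim. For the second, put $e=\mathbf E_Q\tau$ and $J=\lfloor1/\eta\rfloor$. For $j\le J$ we have $\sqrt{P(\tau>j)}\le\sqrt{Q(\tau>j)}+H_J$. Summing over $j<J$,
$$H_J^2\le\eta e+\eta H_J\sqrt{Je}\le\eta e+H_J\sqrt{\eta e},$$
so $H_J^2\le3\eta e$. Also $Q(\tau>J)\le\eta e$, and hence $P(\tau>J)\le8\eta e$. The required squared distance is at most $H_J^2+P(\tau>J)+Q(\tau>J)$. □

**Lemma 4.2.** *(a) For each $x$, $\sup_\gamma\|P_\gamma^n(x,\cdot)-\pi\|$ decreases to zero.*

*(b) Each $\gamma_0\in\mathcal Y$ is the centre of a closed ball $B$ in $\mathcal Y$, of positive radius, with the following property. The sub-Markov kernel $R(x,dy)=\inf_{\gamma\in B}p_\gamma(x,y)\kappa(x,dy)$ satisfies*
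$$R^m(x,\cdot)\ge2\beta\,\mathbf 1_C(x)\,\nu(\cdot)\tag{6}$$
*for some $m\ge1$, $\beta>0$, probability measure $\nu$, and set $C$ with $\pi(C)>0$.*

Proof: Part (a) is Dini's theorem, since the distance is continuous in $\gamma$ and nonincreasing in $n$.

For (b), the kernel $P_{\gamma_0}$ is $\pi$-irreducible. By [14, Theorem 5.2.1] there are $k\ge1$, $c_0>0$ and $C$ with $\pi(C)>0$ such that $P_{\gamma_0}^k(x,\cdot)\ge c_0\pi(\cdot\cap C)$ for $x\in C$. If $B$ has radius $\rho$, then $\inf_Bp_\gamma\ge p_{\gamma_0}-2\rho F\sqrt{p_{\gamma_0}}$. So $P_{\gamma_0}^k(x,\cdot)-R^k(x,\cdot)$ is a positive measure of mass at most $2k\rho\sqrt L$.

Let $u(x,y)$ be a jointly measurable $\pi$-density of the absolutely continuous part of $R^k(x,\cdot)$. For small $\rho$ it follows that
$$\pi\{y\in C:u(x,y)<c_0/2\}\le\pi(C)/8\qquad(x\in C).$$
Let $C'$ be the set of $z\in C$ with $\pi\{y\in C:u(y,z)<c_0/2\}\le\pi(C)/4$. By Fubini's theorem, $\pi(C')\ge\pi(C)/2$. For $x\in C$ and $z\in C'$ we have $\int_Cu(x,y)u(y,z)\pi(dy)\ge c_0^2\pi(C)/8$. This gives (6) with $m=2k$ and $\nu=\pi(\cdot\mid C')$. □

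Call an algorithm *confined* if, for such a ball $B$ and a deterministic $N\ge1$, we have $\mathcal L(X_N)\ll\pi$ and, surely,
$$\Gamma_n\in B,\qquad|\Gamma_n-\Gamma_t|\le t^{-a}\qquad(n\ge t\ge N).\tag{7}$$

**Lemma 4.3.** *It suffices to prove Containment and the strong law for confined algorithms.*

Proof: Decrease $a$ slightly, keeping $a>1/2$. Cover $\mathcal Y$ by the relative interiors of finitely many balls $B$ from Lemma 4.2. Let $Z_N$ be a $\pi$-null set carrying the singular part of $\mathcal L(X_N)$. Let $E_{B,N}$ be the event that $X_N\notin Z_N$ and (7) holds. By Assumptions 2.3 and 2.4, $\mathbf P(\bigcup_BE_{B,N})\to1$ as $N\to\infty$.

Given $B$ and $N$, modify the algorithm from time $N$ on, using fresh randomness. If $X_N\in Z_N$ or $\Gamma_N\notin B$, redraw $X_N$ from $\pi$ and use the centre of $B$ for ever. Otherwise, follow the original algorithm until the first $n$ at which $\Gamma_n$ would violate (7), and use $\Gamma_{n-1}$ from then on.

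The modified algorithm is confined, and it agrees with the original on $E_{B,N}$. So Containment and the strong law pass to the original algorithm. Ergodicity follows from Theorem 2.1, since $\Delta_n\le\sqrt L|\Gamma_{n+1}-\Gamma_n|\to0$. □

From now on the algorithm is confined, and all times are at least $N$. By Remark 2.1, $\mathcal L(X_n)\ll\pi$.

### 4.2 The chain cannot escape

We first show that the late part of the path is not much less likely under any fixed parameter close to $\Gamma_\infty$. The bound has to be uniform in that parameter, because $\Gamma_\infty$ depends on the future. Put
$$\Lambda_{s,t}(\gamma)=\prod_{i=s}^{t-1}\frac{p_\gamma(X_i,X_{i+1})}{p_{\Gamma_i}(X_i,X_{i+1})}.$$
The denominators are almost surely positive.

**Lemma 4.4.** *Almost surely there are $s_0<\infty$ and $c_*>0$ such that $\Lambda_{s,t}(\gamma)\ge c_*$ whenever $t\ge s\ge s_0$, $\gamma\in\mathcal Y$ and $|\gamma-\Gamma_\infty|<t^{-a}$.*

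Proof: Embedding $\mathbb R$ in $\mathbb R^2$ if necessary, assume $D\ge2$. Fix $q\in(D,2aD)$. Extend $\gamma\mapsto\sqrt{p_\gamma(x,y)}$ to $\mathbb R^D$ by the formula $\inf_{\gamma'\in\mathcal Y}\{\sqrt{p_{\gamma'}}+F|\gamma-\gamma'|\}$, which keeps its Lipschitz constant. Evaluating at $(X_i,X_{i+1})$, set
$$u_i(\gamma)=\frac{\sqrt{p_\gamma}}{\sqrt{p_{\Gamma_i}}}-1,\qquad V_i=\frac{F}{\sqrt{p_{\Gamma_i}}}.$$
Then $u_i$ is $V_i$-Lipschitz, $u_i(\Gamma_i)=0$, and $\mathbf EV_i^2\le L$.

Let $\chi_i(\gamma)=\min\{1,(3-i^a|\gamma-\Gamma_i|)^+\}$ and $v_i=\chi_iu_i$. The function $v_i$ is bounded by $3V_i$, is $4V_i$-Lipschitz, and vanishes outside a ball of radius $3i^{-a}$. Its norm in the Sobolev space $W^{1,q}(\mathbb R^D)$ is therefore at most $cV_i\,i^{-aD/q}$. Since $2aD/q>1$,
$$\sum_i\mathbf E\|v_i\|_{W^{1,q}}^2<\infty .$$
The space $W^{1,q}$ is a closed subspace of an $L^q$ space. For $q\ge2$, martingale differences in $L^q$ satisfy $\mathbf E\|\sum d_i\|^2\le c_q\sum\mathbf E\|d_i\|^2$ [17]. So the martingale $\Psi_t=\sum_{N\le i<t}(v_i-\mathbf E[v_i\mid\mathcal G_i])$ has bounded second moment in $W^{1,q}$. Doob's inequality, and Morrey's inequality $\|v\|_\infty\le c\|v\|_{W^{1,q}}$ for $q>D$, give
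$$S:=\sup_t\sup_\gamma|\Psi_t(\gamma)|<\infty\quad\text{a.s.}$$
For fixed $\gamma\in\mathcal Y$, and hence by continuity for all of them simultaneously,
$$\mathbf E[v_i\mid\mathcal G_i](\gamma)=-\tfrac12\chi_i(\gamma)H^2\big(P_\gamma(X_i,\cdot),P_{\Gamma_i}(X_i,\cdot)\big).$$

Almost surely $\sum_iV_i^2i^{-2a}<\infty$, so we can choose $s_0$ with $V_ii^{-a}\le1/4$ for $i\ge s_0$. Let $s,t,\gamma$ be as in the statement, and let $s\le i<t$. By (7), $|\gamma-\Gamma_i|\le2i^{-a}$. Thus $v_i(\gamma)=u_i(\gamma)$ and $|u_i(\gamma)|\le2V_ii^{-a}\le1/2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\tfrac12\log\Lambda_{s,t}(\gamma)\ge-2S-2L\sum_ii^{-2a}-4\sum_iV_i^2i^{-2a}.$$
The right side is finite and does not depend on $s,t,\gamma$. □

The next result is the only place where $D\le2r$ is used.

**Proposition 4.5.** *If the measurable sets $A_k$ increase to $\mathcal X$, then almost surely some $A_k$ is visited infinitely often.*

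Proof: Suppose not. On the exceptional event, some $A_k$ contains $X_{s_0}$, and there is a last visit to it at a time $s\ge s_0$. Hence there are deterministic $A=A_k$, $s$ and $K$ for which the following event $E$ has positive probability. Here $g$ is the $\pi$-density of $X_s$.

- $X_s\in A$, $g(X_s)\le K$, and $X_n\notin A$ for all $n>s$;
- $\Lambda_{s,t}(\gamma)\ge1/K$ for all $t\ge s$ and all $\gamma\in\mathcal Y$ with $|\gamma-\Gamma_\infty|<t^{-a}$.

In particular $\pi(A)>0$. By Lévy's zero–one law there is $t_0\ge s$ such that
$$E'=E\cap\{\mathbf P(E\mid\mathcal G_t)\ge3/4\text{ for all }t\ge t_0\}$$
has positive probability. Define $\mu(\cdot)=\mathbf P(E',\,\Gamma_\infty\in\cdot)$. We shall show that $\mu=0$.

Fix $\gamma\in\mathcal Y$ and $t\ge t_0$, and let $n_t=\lfloor t^{2a}/(144L)\rfloor$. On the $\mathcal G_t$-event $\{|\Gamma_t-\gamma|\le2t^{-a}\}$, all later parameters are within $3t^{-a}$ of $\gamma$. By Lemma 4.1, the conditional law of the next $n_t$ steps is then within total variation $1/4$ of their law under $\mathbf P_{X_t,\gamma}$. If also $\mathbf P(E\mid\mathcal G_t)\ge3/4$, it follows that $\mathbf P_{X_t,\gamma}(\tau_A>n_t)\ge1/2$. Consequently the variable
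$$Z=\mathbf 1\{X_s\in A,\ g(X_s)\le K,\ X_{s+1},\dots,X_t\notin A\}\;\Lambda_{s,t}(\gamma)\;\mathbf P_{X_t,\gamma}(\tau_A>n_t)$$
is at least $1/(2K)$ almost surely on $E'\cap\{|\Gamma_\infty-\gamma|<t^{-a}\}$.

For $\varphi\ge0$ we have $\mathbf E[\Lambda_{i,i+1}(\gamma)\varphi(X_{i+1})\mid\mathcal G_i]\le P_\gamma\varphi(X_i)$. Applying this successively for $i=t-1,\dots,s$ gives
$$\mathbf EZ\le K\theta_\gamma(n_t),\qquad\theta_\gamma(n):=\mathbf P_{\pi,\gamma}(X_0\in A,\ \tau_A>n).$$
By stationarity, $\theta_\gamma(n)=\mathbf P_{\pi,\gamma}(\tau_A=n+1)$. So $\sum_nn^{r-1}\theta_\gamma(n)<\infty$ by Assumption 2.2. As $\theta_\gamma$ is nonincreasing, $\theta_\gamma(n)=o(n^{-r})$.

Write $O(\gamma,\rho)$ for the open ball. We have shown that $\mu(O(\gamma,t^{-a}))\le2K^2\theta_\gamma(n_t)=o(t^{-2ar})$. Since $D\le2r$,
$$\mu(O(\gamma,\rho))=o(\rho^D)\quad\text{as }\rho\to0,\text{ for every }\gamma\in\mathcal Y .$$
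Given $\epsilon>0$, the closed sets $\mathcal Y_j=\{\gamma\in\mathcal Y:\mu(O(\gamma,\rho))\le\epsilon\rho^D\text{ for all }\rho\le1/j\}$ therefore increase to $\mathcal Y$. Each $\mathcal Y_j$ is covered by at most $cj^D$ open balls of radius $1/j$ centred in $\mathcal Y_j$, where $c$ depends only on $\mathcal Y$. Hence $\mu(\mathcal Y)\le c\epsilon$. So $\mu=0$, a contradiction. □

### 4.3 Containment and the strong law

We now use Nummelin splitting [15], with one minorising measure for all of $B$. Regeneration was first used for adaptive MCMC in [8], where adaptation is allowed only at regeneration times. Here it is only a tool of the proof.

Let $R^{\otimes m}(x,\cdot)$ be the measure on paths $w=(w_1,\dots,w_m)$ generated by $R$. Put
$$\lambda(x,dw)=\beta\mathbf 1_C(x)\,\frac{d\nu}{dR^m(x,\cdot)}(w_m)\,R^{\otimes m}(x,dw).$$
By (6), $2\lambda\le R^{\otimes m}$. The last coordinate of $\lambda(x,\cdot)$ has marginal $\beta\mathbf 1_C(x)\nu$.

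For $t\in\{N+m,N+2m,\dots\}$, let $\Xi_t$ be the conditional law of the block $(X_{t-m+1},\dots,X_t)$ given $\mathcal G_{t-m}$. By (7), $\Xi_t\ge R^{\otimes m}(X_{t-m},\cdot)$. Mark the block with probability $d\lambda(X_{t-m},\cdot)/d\Xi_t$, evaluated at the block, and call $t$ a *regeneration time* if it is marked. The marking uses an independent uniform variable, which we add to the filtration at time $t$. This preserves (1), and
$$\mathbf P(t\text{ is a regeneration time},\ X_t\in\cdot\mid\mathcal G_{t-m})=\beta\mathbf 1_C(X_{t-m})\,\nu(\cdot).\tag{8}$$

A *tour* is the path from one regeneration time to the next. For $\gamma\in B$, apply the same marking to the non-adaptive $P_\gamma$-chain started from $\nu$. Let $Q_\gamma$ be the law of its first tour, and $\tau$ the number of blocks in that tour. The standard representation $\pi=\beta\pi(C)\sum_{j\ge0}\nu(P_\gamma^m-\beta\mathbf 1_C\otimes\nu)^j$ [15, Chapter 5] gives, for $f\ge0$,
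$$\mathbf E_{Q_\gamma}\sum_{n<m\tau}f(X_n)=\frac{m\,\pi(f)}{\beta\pi(C)}=:e_f .\tag{9}$$
In particular, the mean tour length does not depend on $\gamma$.

On $\{X_{t-m}\in C\}$, let $Q^{(t)}$ be the law of the adaptive tour starting at $t$, given $\mathcal G_{t-m}$ and given that $t$ is a regeneration time. Elsewhere put $Q^{(t)}=Q_{\Gamma_{t-m}}$.

**Lemma 4.6.** *Almost surely there are infinitely many regeneration times, and $H^2(Q^{(t)},Q_{\Gamma_\infty})\le ct^{-2a}$ with a deterministic $c$. In particular, for every set $A$ of tours,*
$$Q^{(t)}(A)\le2Q_{\Gamma_\infty}(A)+ct^{-2a}.\tag{10}$$

Proof: The sets $A_k=\{x:\sup_\gamma\|P_\gamma^k(x,\cdot)-\pi\|\le\pi(C)/4\}$ increase to $\mathcal X$ by Lemma 4.2. Suppose $X_t\in A_k$, and choose $j\in[k,k+m)$ with $t+j\in N+m\mathbb Z$. Freezing the parameter at $\Gamma_t$ shows that
$$\mathbf P(X_{t+j}\in C\mid\mathcal G_t)\ge\tfrac34\pi(C)-(k+m)\sqrt L\,t^{-a}.$$
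So, for large $t$, a regeneration after $t$ has conditional probability at least $\beta\pi(C)/2$. By Lévy's zero–one law, infinitely many visits to $A_k$ force infinitely many regenerations. Proposition 4.5 now gives the first claim.

For $l>0$, the map $u\mapsto\sqrt{u^2-l}$ is $\sqrt2$-Lipschitz on $[\sqrt{2l},\infty)$. So marking at most doubles $H^2$ between two block laws which both dominate $2\lambda$. If the parameters used in a block are within $\rho$ of $\gamma$, the marked block is therefore within $H^2\le2mL\rho^2$ of the marked $P_\gamma$-block.

By (8), tours start from $\nu$. The second part of Lemma 4.1, with (7) and (9), now gives
$$H^2(Q^{(t)},Q_{\Gamma_{t-m}})\le c(t-m)^{-2a},\qquad H^2(Q_\gamma,Q_{\gamma'})\le c|\gamma-\gamma'|^2 .$$
The second inequality is deterministic, so we may substitute $\gamma=\Gamma_{t-m}$ and $\gamma'=\Gamma_\infty$. The triangle inequality completes the proof. □

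**Proof of Theorem 2.2(i):** By Lemma 4.3 we need only treat a confined algorithm.

*Containment.* Let $E_{n,K}$ be the event that there is no regeneration in $[n-K,n]$. Decompose it according to the last regeneration time, and use (8) and (10). For any $N_1\ge N$,
$$\mathbf P(E_{n,K})\le\mathbf P(\text{no regeneration in }[N_1,n])+2\,\mathbf E\sum_{j>K}Q_{\Gamma_\infty}(m\tau>j)+c\sum_{t\ge N_1}t^{-2a}.$$
Let $n\to\infty$, then $N_1\to\infty$, and then $K\to\infty$. By Lemma 4.6, (9) and dominated convergence,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf P(E_{n,K})=0 .$$
The kernel $U(x,dy)=\sup_\gamma p_\gamma(x,y)\kappa(x,dy)$ has bounded mass by Assumption 2.1, and it dominates every $P_\gamma$. So (8) gives
$$\mathbf P(X_n\in A)\le\mathbf P(E_{n,K})+\sum_{j=0}^K\nu U^j(A).$$
Take $A=\{x:\sup_\gamma M_\epsilon(x,\gamma)>k\}$. By Lemma 4.2(a) these sets decrease to the empty set as $k\to\infty$. Containment follows.

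*Strong law.* It suffices to take $f\ge0$. Let $t_1<t_2<\cdots$ be the regeneration times, and put $\xi_k=\sum_{t_k\le n<t_{k+1}}f(X_n)$. Let $\mathcal H_k$ be generated by the events $E\cap\{t_k=t\}$ with $E\in\mathcal G_{t-m}$. These $\sigma$-fields increase, and $\xi_k$ is $\mathcal H_{k+2}$-measurable. Given $\mathcal H_k$, the $k$th tour has law $Q^{(t_k)}$.

Write $\xi$ for the sum of $f$ over a generic tour. Since $t_k\ge k$, (10) gives
$$\mathbf P(\xi_k>y\mid\mathcal H_k)\le2Q_{\Gamma_\infty}(\xi>y)+ck^{-2a}\qquad(y\ge0).$$
By (9), $\xi$ has finite mean $e_f$ under $Q_{\Gamma_\infty}$. Therefore, almost surely,
$$\sum_k\mathbf P(\xi_k>k\mid\mathcal H_k)<\infty,\qquad\sum_kk^{-2}\,\mathbf E[(\xi_k\wedge k)^2\mid\mathcal H_k]<\infty .$$
Also $\mathbf E[\xi_k\wedge k\mid\mathcal H_k]=\int_0^k\mathbf P(\xi_k>y\mid\mathcal H_k)\,dy\to e_f$. Indeed, for fixed $M$, the integral over $[0,M]$ tends to $\int_0^MQ_{\Gamma_\infty}(\xi>y)\,dy$ by Lemma 4.6. The remainder is at most $2\int_M^\infty Q_{\Gamma_\infty}(\xi>y)\,dy+ck^{1-2a}$.

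Apply the conditional Borel–Cantelli lemma and the martingale strong law [11, Chapter 2] to the even and the odd $k$ separately. We obtain $k^{-1}\sum_{j\le k}\xi_j\to e_f$ almost surely. The case $f=1$ gives $t_k/k\to e_1$. Since $f\ge0$ and $e_f/e_1=\pi(f)$, the strong law follows by placing $n$ between successive regeneration times. □

## 5 Adaptive Metropolis Algorithms

Let $\pi$ be a probability density on $\mathbb R^d$, and let $\mathcal X=\{\pi>0\}$. Let $P_\gamma$ be the random-walk Metropolis kernel with increment density $q_\gamma$.

**Assumption 5.1** (Proposal Regularity)**.** *Each $q_\gamma$ is symmetric and everywhere positive, and (2) holds with $\lambda$ equal to Lebesgue measure.*

This covers $N(0,\Sigma(\gamma))$ for any Lipschitz map $\Sigma$ from $\mathcal Y$ to the positive definite matrices. In that case one can take $F_0(z)=c(1+|z|^2)e^{-|z|^2/c}$ for large $c$.

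**Theorem 5.1.** *Suppose that Assumption 5.1 holds, and that Assumption 2.3 holds with $a>1/2$. If $D\le2$, then the conclusions of Theorem 2.2(i) hold for every target density and every starting point in $\mathcal X$. They hold for any $D$ if each $P_\gamma$ is geometrically ergodic.*

Proof: Lemma 2.3 applies, with $T$ the accept–reject step. Each $P_\gamma$ is $\pi$-irreducible and aperiodic. Such a Metropolis kernel is Harris recurrent [20, Corollary 2], and hence ergodic.

The acceptance probability at the starting point is positive and continuous in $\gamma$, so it is bounded below on $\mathcal Y$. Hence a move is eventually accepted. The state reached by the first accepted move has a $\pi$-density, so Remark 2.1 gives Assumption 2.4. Now apply Theorem 2.2(i). □

The kernels of Example 3.1 are not reversible. We next show that the threshold $D=2$ is sharp within Theorem 5.1 as well.

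**Example 5.2.** Let $d=1$ and $\mathcal Y=[0,1]^3$, and let $\epsilon>0$ and $(\delta_n)$ be given. Put $\ell_0=\rho_0=1$ and, for $k\ge1$,
$$\ell_k=\frac{\ell_{k-1}}{8^k},\qquad\rho_k=\frac{\rho_{k-1}}{3\cdot2^k},\qquad\theta_k=\frac{\rho_k^2}{2\cdot16^k}.$$

*Target.* Choose distinct powers $y_{k,w}\ge10$ of ten, for $k\ge1$ and $1\le w\le8^k/2$, increasing in lexicographic order. Take them so large that a standard normal variable exceeds $y_{k,1}/2$ with probability at most $\ell_k$. The *cells of level $k$* are the intervals $\sum_{i\le k}y_{i,w_i}+[0,\ell_k)$. Their total length is $2^{-k}$. Let $\pi$ be uniform on the union of all cells.

*Coding.* For $v\in\mathbb R$ let $j_k(v)=\lfloor v/\ell_k\rfloor\bmod8^k$. Identify this digit with a point $\bar j_k(v)$ of $\{0,\dots,2^k-1\}^3$, and put $G(v)=\sum_k3\rho_k\bar j_k(v)$. Note that $\sum_{i>k}3\rho_i(2^i-1)\le\rho_k$ for $k\ge0$, so $G(v)\in\mathcal Y$. The same bound shows that
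$$|G(v)-G(v')|\le\sqrt3\,\rho_k\ \text{ if the first $k$ digits agree},\qquad|G(v)-G(v')|\ge2\rho_k\ \text{ otherwise}.\tag{11}$$
Let $\psi_{k,j}(\gamma)=(1-\operatorname{dist}(\gamma,\{G(v):j_k(v)=j\})/\rho_k)^+$. By (11), $\psi_{k,j}(G(v))=\mathbf 1\{j_k(v)=j\}$.

*Proposals.* Choose integers $0=t_0<t_1<\cdots$ with $(1-\theta_k/2)^{t_k-t_{k-1}}\le2^{-k}$. Choose $I(k)\ge k$ with $\sqrt3\,\rho_{I(k)}\le2^{-k}\min_{1\le n\le t_k}\delta_n$, and put $s_k=2^{-k-1}\ell_{I(k)}$. Let $g_{k,j}$ be the density of $\pm(y_{k,w}-j\ell_k+\zeta)$, where the sign, $w$ and $\zeta\in[-s_k,s_k]$ are independent and uniform. With $\phi$ the standard normal density, put
$$q_\gamma=\Big(1-\sum_{k,j}\theta_k\psi_{k,j}(\gamma)^2\Big)\phi+\sum_{k,j}\theta_k\psi_{k,j}(\gamma)^2g_{k,j}.$$

*Adaptation.* Start uniformly in a cell of level $k_0$, and let $v_{k_0}$ be the offset from its left endpoint. At level $k$ use the parameter $G(v_k)$. A *forward proposal* from level $k-1$ is one from some $g_{k,j}$ with sign $+$. Let $\zeta_k$ be the noise in the first such proposal, and put $v_k=v_{k-1}+\zeta_k$. Freeze the parameter for ever, without updating it, as soon as one of the following occurs for some $k>k_0$:

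1. another move is accepted at level $k-1$ before the first forward proposal;
2. that forward proposal has not been made within the first $t_k$ steps;
3. $\lfloor v_k/\ell_{I(k)}\rfloor\ne\lfloor v_{k-1}/\ell_{I(k)}\rfloor$.

**Proposition 5.3.** *Example 5.2 satisfies Assumption 5.1, with $q_\gamma\ge\phi/2$, and $|\Gamma_n-\Gamma_\infty|\le\delta_n$ for all $n\ge1$. If $k_0$ is large, then $\mathbf P(X_n\to\infty)\ge1-\epsilon$.*

Proof: We have $\sum_{k,j}\theta_k/\rho_k^2=1/2$, and $\psi_{k,j}$ is $\rho_k^{-1}$-Lipschitz. So the weight of $\phi$ is Lipschitz and at least $1/2$. Regarding $\sqrt{q_\gamma}$ as an $\ell^2$ norm, we get (2) with the integrable function $F_0^2=c\phi+\sum_{k,j}\theta_k\rho_k^{-2}g_{k,j}$.

The update on reaching level $k$ occurs by time $t_k$, and by (11) its size is at most $\sqrt3\rho_{I(k)}$. Hence $|\Gamma_n-\Gamma_\infty|\le\sum_{k:\,t_k>n}2^{-k}\delta_n\le\delta_n$.

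We claim that, until freezing, the offset at level $k$ is $v_k\bmod\ell_k$. Suppose this holds at level $k-1$. A forward proposal subtracts $j_k(v_{k-1})\ell_k$ and adds $\zeta_k$, giving the offset $(v_{k-1}\bmod\ell_k)+\zeta_k$. Unless event 3 occurs, this equals $v_k\bmod\ell_k$. So the proposal lies in a cell of level $k$ and is accepted, which proves the claim.

Now consider one step from level $k$, before freezing. A forward proposal has probability $\theta_{k+1}/2$. By uniqueness of decimal expansions, any other non-Gaussian proposal can reach a cell only by subtracting the last term $y_{k,w_k}$. This has probability at most $\theta_k/8^k$.

A Gaussian proposal is accepted with probability at most $4\ell_k$. Indeed, the cells of level at least $k$ start at distinct integers and have length at most $\ell_k$, so they contribute at most $3\ell_k$. The cells of lower level lie at least $y_{k,1}/2$ to the left, so they contribute at most $\ell_k$.

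Thus event 1 occurs at level $k$ with probability at most
$$\frac{\theta_k8^{-k}+4\ell_k}{\theta_{k+1}/2}=O(2^{-k})+O\big(576^k\,2^{-k(k+1)/2}\big).$$
Event 2 is the first cause of freezing at index $k$ with probability at most $2^{-k}$, by the choice of $t_k$. For event 3, sample the $\zeta_k$ independently in advance. Then $v_{k-1}\bmod\ell_{I(k)}$ is uniform, so the probability is at most $2s_k/\ell_{I(k)}=2^{-k}$.

These bounds are summable in $k$. For large $k_0$ the parameter is therefore never frozen with probability at least $1-\epsilon$, and on that event the chain climbs through all the levels. □

## 6 Adaptive Metropolis-within-Gibbs Algorithms

Let $\pi$ again be a density on $\mathbb R^d$. Update coordinate $i$ by a Metropolis step with increment $N(0,\sigma_i(\gamma)^2)$. The coordinates are either swept in a fixed order, or selected at random with probabilities $\alpha_i(\gamma)$. Assume that the $\sigma_i$ and $\alpha_i$ are positive Lipschitz functions on $\mathcal Y$.

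**Theorem 6.1.** *Suppose that $\mathcal L(X_0)\ll\pi$, that Assumption 2.3 holds with $a>1/2$, and that Assumption 2.2 holds with $r=\max(1,D/2)$. Then, for either scan, the conclusions of Theorem 2.2(i) hold.*

Proof: For the fixed sweep, apply Lemma 2.3 with $z$ the vector of the $d$ increments. For the random scan, let $z$ consist of the selected coordinate and its increment. In both cases the density of $z$ satisfies (2), and the accept–reject steps do not depend on $\gamma$. The result follows from Remark 2.1 and Theorem 2.2(i). □

For instance, when all $d$ scales are tuned separately at such a rate, it suffices that each fixed sampler is geometrically ergodic. No common drift function is needed.

## 7 Conclusions and Discussions

For regular compact families of degree $r$, and under Assumption 2.4, convergence of the parameter at rate $n^{-a}$ replaces Containment exactly when $D\le2r$ and $a>1/2$. Each additional return-time moment thus pays for two more tuning parameters. Above the critical dimension, letting the adaptation fade, even super-exponentially, does not give the guarantee that stopping it gives. In this sense the Summable Adaptive Condition of [3] cannot be relaxed to a bound on the sizes of the updates.

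A related result is due to Park and Ray [16]. They show that a random walk with bounded adaptive edge weights keeps its recurrence or transience when the changes in resistance are summable over all times and all edges. Example 5.2 shows that, for reversible kernels, no bound on the changes in total variation can play that role.

Our results have three limitations. First, the rate $a>1/2$ is faster than the usual statistical rate. The positive theorem covers bounded updates with gains $O(n^{-3/2-\epsilon})$, including geometrically decaying gains, but not the unmodified algorithm of Haario *et al.* [9]. Example 3.3 shows that reaching the rate $n^{-1/2}$ requires further hypotheses. Second, Assumption 2.1 excludes, in general, uniform proposals whose support moves with the parameter. Third, the counter examples are built for the purpose and depend on the prescribed rate. They do not show that Gaussian Metropolis algorithms with three or more parameters can fail under fast adaptation.
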